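# The Edge Bound for Active Learning with Label Comparisons Is Tight

Claude

*Autonomous unpublished manuscript*

## Abstract

A label comparison asks which of two labels suits an input better. Yona, Moran, Elidan and Globerson (2022) learn a $k$-class linear classifier from such queries by solving one binary problem for each of the $m$ edges of its label neighborhood graph. Beyond one dimension their method needs the graph in advance. Moreover, $m$ can be quadratic in $k$, although in fixed dimension the classifier has only $O(k)$ parameters. We show that the dependence on $m$ cannot be improved. Already in $\mathbb R^3$, $\Omega(m)$ comparisons are necessary, for graphs of every density from linear to quadratic. This holds even if the graph is known, any point of space may be queried, and each binary problem takes only $\operatorname{polylog}(k)$ queries. Conversely, on an integer grid of any fixed dimension, $\tilde O(k+m)$ comparisons suffice with no knowledge of the graph. Finally, in $\mathbb R^4$ a construction from point–line incidences forces $\Omega(k^{4/3})$ comparisons even at constant accuracy.

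## 1 Introduction

When a classification task has thousands of labels, naming the best one is a demanding request to make of an annotator. Choosing between two is a modest one. For instance, someone who cannot place a product in a large catalog can still say that it is closer to "camping stove" than to "desk lamp". Yona et al. (2022) formalized this kind of supervision as *label comparisons*, and asked how many an active learner needs.

Their answer rests on the *label neighborhood graph*, which joins two labels when their decision regions touch. If this graph is known and has $m$ edges, a linear classifier can be learned by solving $m$ binary problems. On the real line the graph is a path and can itself be learned, which gives $\tilde O(k\log(1/\epsilon))$ comparisons for $k$ labels. They leave open whether the graph can be learned efficiently in higher dimensions.

There is reason to suspect that one binary problem per edge is wasteful. In $\mathbb R^3$ the graph can have $\Theta(k^2)$ edges, yet all the decision boundaries come from just $4k$ weights. One expects that after learning a few boundaries per label, the learner could deduce the rest. Counting supports this view: on a domain of size $\operatorname{poly}(k)$, the answers to all possible comparisons together carry only $O(k\log k)$ bits.

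Our first result is that this expectation is false. We construct classifiers in $\mathbb R^3$ that share one neighborhood graph and require a number of comparisons proportional to its number of edges. The input distribution can be uniform on a grid of side $O(k^2)$, where each binary problem takes $O(\log^3k)$ queries. The idea is that each label can slightly overtake one of its neighbors at a single grid point, in a way that no comparison of another pair detects.

Our second result is that, on a grid, the graph need not be known. The algorithm repeatedly picks a random point whose label is undecided and holds a tournament there, learning the entire boundary between each two labels that meet. It solves $O((k+m)\log N)$ binary problems on a grid of side $N$ in any fixed dimension. For grid domains this answers the question of Yona et al., in that a substitute for the graph can be found at nearly the cost of using the true one. The two results determine the worst-case query complexity on grids up to logarithmic factors. It is $\tilde O(k)$ in dimensions one and two, and $\tilde\Theta(m)$ from dimension three on, once $m$ is at least a constant multiple of $k$.

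The quadratic lower bound concerns error at most of order $1/k$, so one might still hope for $\tilde O(k)$ comparisons at constant error. Our third result rules this out. In $\mathbb R^4$, again with easy binary problems, error $\epsilon$ requires $\Omega(\min\{k^2,\ k^{4/3}\epsilon^{-2/3}\})$ comparisons.

## 2 Related Work

**Label comparisons.** The closest work is Yona et al. (2022). Their active lower bound counts labelings, and it is quadratic in $k$ only for learners that simulate every argmax query by a tournament. Ours apply to all learners. We know of no earlier lower bound for linear classifiers that exceeds $k$ by a polynomial factor when the binary problems are easy.

**Other forms of supervision.** Kane et al. (2017) compare two inputs rather than two labels. Hopkins et al. (2020) label any $n$ points according to a homogeneous halfspace with $\tilde O(d\log n)$ synthesized queries. Our lower bounds show that, with $k$ labels, synthesized queries do not give a bound nearly linear in the number of parameters. Multiclass learning under other query models is studied by Bressan et al. (2022), Black et al. (2026) and Hutton et al. (2026).

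**Geometric lower bounds.** Our constructions combine several known ideas. Hiding one exceptional point among points in convex position is the standard obstacle to active learning (Dasgupta, 2004). That obstacle disappears when other points can be queried, and the work here is to make it survive arbitrary queries. Infinitesimal adversaries were used for restricted linear decision trees by Erickson (1999). Section 4 starts from a version of the classical quadratic-size Voronoi diagram of points on two skew lines (see Aurenhammer and Klein, 2000). Section 6 uses the incidence configuration of Elekes (2002). It lifts that configuration quadratically, as Erickson (1996) did to prove an $\Omega(n^{4/3})$ bound for halfspace emptiness in a different model.

**Output-sensitive algorithms.** Algorithms such as those of Clarkson (1994) and Miller and Sheehy (2012) adapt to the size of a convex hull or Voronoi diagram, but they are given the coordinates, which our learner never sees. Sampling an undecided point goes back to Cohn et al. (1994). Lemma 5.4 is an averaged version of the parity argument behind integer Helly and centerpoint theorems (Doignon, 1973; Basu and Oertel, 2017).

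## 3 Preliminaries

**Multiclass learning.** A linear classifier $f$ assigns an affine score $f_i:\mathbb R^d\to\mathbb R$ to each of $k$ labels. Label $j$ *beats* label $i$ at $x$ if $f_j(x)>f_i(x)$, with ties broken by a fixed order of the labels. The *winner* at $x$ is the label that beats all others. The error of a predictor $h$ under a distribution $\mathcal D$ is the probability that $h(x)$ is not the winner at $x\sim\mathcal D$.

**Queries.** A comparison $(x,i,j)$ returns $\mathbf 1[f_i(x)>f_j(x)]$. One comparison therefore decides which of two labels beats the other at $x$. An algorithm *learns a class to error $\epsilon$ with $q$ comparisons* if it never makes more than $q$ of them and, for every target in the class, outputs a predictor of error at most $\epsilon$ with probability at least $7/8$.

In our lower bounds the learner is adaptive and randomized. It knows $\mathcal D$, may query any $x\in\mathbb R^d$, and may output any function. This includes pool-based active learning.

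**Definition 3.1 (Label neighborhood graph; Yona et al., 2022).** The graph $G(f)$ joins distinct labels $i,j$ if $f_i(x)=f_j(x)=\max_\ell f_\ell(x)$ for some $x\in\mathbb R^d$.

**The grid.** Let $X=\{-N,\dots,N\}^d$, with $N\ge2$. The dimension $d$ is fixed, and $\tilde O$ hides powers of $\log N$. The *binary problem* for labels $i,j$ is to find all the points of $X$ at which $j$ beats $i$. This is the task of learning a halfspace from membership queries, for which we use the following result.

**Theorem 3.2 (Hegedűs, 1995).** For fixed $d$, the intersection of $X$ with an unknown halfspace can be identified exactly with $O(\log^dN)$ membership queries at points of $X$.

Our algorithm queries only points of $X$. It is thus a pool-based learner for every distribution with support $X$, since a large enough unlabeled sample contains the whole grid with high probability.

## 4 A Lower Bound with a Known Graph

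Given a graph with $m$ edges, the reduction of Yona et al. and Theorem 3.2 use $O(m\log^dN)$ comparisons. Our main result is that the factor $m$ is necessary.

**Theorem 4.1.** Let $d\ge3$, $1200k\le m\le k^2$ and $N\ge k^2$. There is a graph $G$ on $k$ labels with at most $m$ edges such that learning $\{f:G(f)=G\}$ takes more than $m/1600$ comparisons in each of the following settings:

1. $\mathcal D$ is uniform on $X$, and $\epsilon=k/(10|X|)$.
2. $\mathcal D$ is a suitable distribution with support $X$, and $\epsilon=k/(3m)$.

The proof embeds many independent search problems in one classifier. We use scores that are polynomials in a small parameter $\delta>0$, with coefficients affine in $x$. A statement holds *eventually* if it holds for all sufficiently small $\delta$. The answer to any fixed comparison is eventually constant, because it is decided by the lowest-order nonzero coefficient of $f_i(x)-f_j(x)$. We call this the *limit answer*.

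**Definition 4.2 (Search family).** Let $A$ be a set of $r$ labels. For each $a\in A$ let $p(a,1),\dots,p(a,s)$ be distinct points, and let $P$ be the set of all these points. Given $\sigma:A\to[s]$, say that $a$ *marks* the point $p(a,\sigma(a))$. Classifiers $f^{\sigma,\delta}$ form an *$(r,s)$-search family* if the following hold.

- **(S1)** For every comparison there is a pair $(a,b)$ such that the limit answer depends on $\sigma$ only through the bit $\mathbf 1[\sigma(a)=b]$.
- **(S2)** For every $\sigma$, eventually, each marked point is won by a label that marks it, and each unmarked point of $P$ is won by a label outside $A$.
- **(S3)** For uniformly random $\sigma$, with probability at least $5/6$ there are at least $3r/4$ distinct marked points.

By (S1), a comparison does no more than test one guess for one value of $\sigma$. The next lemma, proved in Appendix A, turns this into a lower bound.

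**Lemma 4.3.** Consider an $(r,s)$-search family with $s\ge400$, and a learner that makes at most $rs/200$ comparisons. There is a $\sigma$ such that, eventually, the learner run on $f^{\sigma,\delta}$ mislabels at least $r/4$ points of $P$ with probability greater than $1/2$.

*Proof of Theorem 4.1.* We take $d=3$. For larger $d$, let the scores ignore the extra coordinates and pad the points with zeros. Set
$$s=\lfloor m/(3k)\rfloor,\qquad r=k-1-s.$$
Then $s\ge400$, $s\ge m/(4k)$ and $r\ge k/2$, so $rs\ge m/8$.

The labels are $a\in A=[r]$, a label $\bar b$ for each $b\in[s]$, and one more label $0$. For $\sigma:[r]\to[s]$, define
$$
\begin{aligned}
f_a(x)&=2ax_1-a^2+\delta\,(x_1-a)+\delta^3g_a(x),\\
f_{\bar b}(x)&=x_3+2bx_2-b^2+\delta^2(x_2-b),\\
f_0(x)&=-x_3-3x_2-s^2+\delta^2,
\end{aligned}
\tag{1}
$$
where
$$g_a(x)=1-2\big(a^2-x_3-2\sigma(a)x_2+\sigma(a)^2\big).$$
Only the terms $g_a$ depend on $\sigma$. The terms of order $\delta$ and $\delta^2$ will conceal them, and label $0$ will keep the graph from revealing $\sigma$. Let
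$$p(a,b)=(a,\ b,\ a^2-b^2)\in X.$$
These $rs$ points are distinct, so (S3) holds.

To verify (S2), evaluate the scores at $p=p(a,b)$. When $\delta=0$,
$$f_{a'}(p)=a^2-(a-a')^2,\qquad f_{\bar{b'}}(p)=a^2-(b-b')^2,\qquad f_0(p)<0.$$
Hence the winner is eventually $a$ or $\bar b$. For every $\delta$,
$$f_a(p)-f_{\bar b}(p)=\delta^3\big(1-2(b-\sigma(a))^2\big).$$
This is positive if $\sigma(a)=b$ and negative otherwise.

To verify (S1), fix any $x\in\mathbb R^3$ and consider the pair being compared.

- If neither label is in $A$, the scores do not involve $\sigma$.
- In $f_a-f_{a'}$ the coefficient of $\delta$ is $a'-a\ne0$. The sign is therefore decided before order $\delta^3$, independently of $\sigma$.
- In $f_a-f_0$ the coefficient of $\delta^2$ is $-1$, and the same conclusion holds.
- In $f_a-f_{\bar b}$ the coefficients of $\delta$ and $\delta^2$ are $x_1-a$ and $b-x_2$. If both vanish, the constant coefficient is $a^2-b^2-x_3$. So the sign is decided before order $\delta^3$ unless $x=p(a,b)$, where it is determined by $\mathbf 1[\sigma(a)=b]$.

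Thus (1) is an $(r,s)$-search family.

Let $G$ contain every pair of labels except the pairs $\{a,a'\}$ with $a,a'\in A$ and $|a-a'|\ge2$, and the pairs $\{\bar b,\bar{b'}\}$ with $|b-b'|\ge2$. It has $rs+2k-4\le m$ edges. In Appendix B we check that eventually $G(f^{\sigma,\delta})=G$ for every $\sigma$.

Now suppose a learner makes at most $m/1600\le rs/200$ comparisons. By Lemma 4.3, on some target with graph $G$ it mislabels at least $r/4$ points of $P$ with probability greater than $1/2$. Under the uniform distribution on $X$, these points have mass at least $k/(8|X|)$. Under the equal mixture of the uniform distributions on $P$ and on $X$, they have mass at least $1/(8s)>k/(3m)$. In both settings the error exceeds $\epsilon$. $\square$

*Remark (Stronger oracles).* Lemma 4.3 uses only that each answer is eventually constant and satisfies (S1). In (1), the entire limit ranking of the labels at one point depends on at most one bit $\mathbf 1[\sigma(a)=b]$. So does the solution of an entire binary problem on $X$. Theorem 4.1 therefore holds even if an argmax label, a full ranking or a whole binary problem is charged as a single query.

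*Remark (Size of the weights).* If queries are confined to $X$, then $\delta$ need not depend on the learner. The score differences on $X$ are integer polynomials in $\delta$ with coefficients of size $\operatorname{poly}(N)$. So are the minors, of order at most four, whose signs decide the linear feasibility problems in Definition 3.1. A nonzero integer polynomial with coefficients bounded by $M$ has no root in $(0,1/(M+1))$. Hence $\delta=1/\operatorname{poly}(N)$ suffices, and after scaling the weights are integers with $O(\log N)$ bits.

## 5 Learning without the Graph

We next match the lower bound with a learner that is told neither the graph nor its size.

**Theorem 5.1.** Let $f$ be a linear classifier whose neighborhood graph has $m$ edges. Algorithm 1 always returns the winner at every point of $X$. In expectation it solves at most
$$2^{d+1}\big(2m+(d+1)k\big)\big(1+\ln|X|\big)$$
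binary problems, and hence makes $O((k+m)\log^{d+1}N)$ comparisons.

The algorithm keeps, for each label $i$, the set $C_i$ of points where $i$ is not yet known to lose. We call $i$ a *candidate* at $x$ if $x\in C_i$.

> **Algorithm 1: Random tournaments.**
>
> **Input:** the grid $X$ and a comparison oracle.
> **Output:** the winner at every point of $X$.
>
> 1. Set $C_i=X$ for every label $i$.
> 2. While the set $U$ of points with at least two candidates is nonempty:
>    - Draw $x$ uniformly from $U$.
>    - While $x$ has two distinct candidates $i,j$, solve the binary problem for $i,j$. Remove from $C_i$ all points where $j$ beats $i$, and from $C_j$ all points where $i$ beats $j$.
> 3. Label each point by its only candidate.

The pairs that meet in a tournament need not be neighbors. We will nevertheless charge their cost to the edges of the graph, through the following notion.

**Definition 5.2 (Certificate).** A set $E$ of ordered pairs of labels is a *certificate* for $f$ if, whenever $i$ is not the winner at $x\in X$, there is a pair $(i,j)\in E$ such that $j$ beats $i$ at $x$.

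**Lemma 5.3.** If $G(f)$ has $m$ edges, then $f$ has a certificate of size at most $2m+(d+1)k$.

*Proof.* Put both orientations of every edge in $E$. Let $R_i=\bigcap_j\{x\in\mathbb R^d:f_i(x)\ge f_j(x)\}$. If $R_i$ is empty, Helly's theorem gives at most $d+1$ labels $j$ whose sets already have empty intersection. At every point one of them beats $i$, and we add these pairs $(i,j)$ to $E$.

Suppose that $R_i$ is nonempty and $i$ is not the winner at $x$. If $x\in R_i$, the winner ties with $i$ at $x$, and so is a neighbor of $i$. Otherwise, follow a segment from a point of $R_i$ to $x$, and let $z$ be its last point in $R_i$. Some label $j$ has $f_j(z)=f_i(z)$ and $f_j>f_i$ just beyond $z$. Then $j$ is a neighbor of $i$, and $f_j(x)>f_i(x)$ because the scores are affine. $\square$

The second ingredient says that a halfspace containing a random lattice point of a convex set contains, on average, a constant fraction of its lattice points. This is so even if the halfspace is chosen after the point. For a finite set $K$ and $z\in K$, let $\operatorname{depth}_K(z)$ be the minimum of $|K\cap S|$ over all sets $S\subseteq\mathbb R^d$ that contain $z$ and have convex complement.

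**Lemma 5.4.** If the finite set $K$ is the intersection of $\mathbb Z^d$ with a convex set, then
$$\sum_{z\in K}\operatorname{depth}_K(z)\ge2^{-(d+1)}|K|^2 .$$

*Proof.* Let $\rho(z)$ count the ordered pairs $(x,y)\in K^2$ with midpoint $z$. If $S$ contains $z$ and has convex complement, it contains a member of each such pair. A point belongs to at most two of these pairs, so $\operatorname{depth}_K(z)\ge\rho(z)/2$.

If $x,y\in K$ agree modulo $2$ in every coordinate, their midpoint lies in $K$. There are $2^d$ parity classes, so the Cauchy–Schwarz inequality gives $\sum_{z\in K}\rho(z)\ge|K|^2/2^d$. $\square$

*Proof of Theorem 5.1.* The winner at a point always remains a candidate there. Each round of the outer loop removes the drawn point from $U$. The algorithm therefore stops within $|X|$ rounds, and its output is correct.

Fix a certificate $E$. For $e=(i,j)\in E$, let
$$K_e=\{x\in C_i:\ j\text{ beats }i\text{ at }x\}.$$
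Each $K_e$ is the intersection of $X$ with open or closed halfspaces, so Lemma 5.4 applies to it. These sets only shrink. Also $K_e\subseteq U$, because at a point of $K_e$ both $i$ and the winner are candidates, and they differ. With $H_n=1+\frac12+\dots+\frac1n$ and $H_0=0$, define the potential
$$\Phi=\sum_{e\in E}H_{|K_e|}.$$
Initially $\Phi\le|E|(1+\ln|X|)$, and $\Phi$ is never negative.

Condition on the state at the start of a round. If $x$ is drawn, the round solves one binary problem for each candidate at $x$ other than the winner. Each such candidate $i$ has a pair $e=(i,j)\in E$ with $x\in K_e$. The expected number of binary problems in the round is therefore at most
$$\frac1{|U|}\sum_{e\in E}|K_e|.\tag{2}$$

Suppose the drawn point $x$ lies in $K_e$, where $e=(i,j)$. During the round, $i$ is eliminated at $x$ by some label $j'$, possibly different from $j$. All points where $j'$ beats $i$ then leave $C_i$. The region of $\mathbb R^d$ where $j'$ beats $i$ contains $x$ and has convex complement. So $K_e$ loses at least $\operatorname{depth}_{K_e}(x)$ points, and $H_{|K_e|}$ falls by at least $\operatorname{depth}_{K_e}(x)/|K_e|$. By Lemma 5.4, the expected decrease of $\Phi$ is at least
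$$\frac1{|U|}\sum_{e\in E}\ \sum_{x\in K_e}\frac{\operatorname{depth}_{K_e}(x)}{|K_e|}\ \ge\ \frac{2^{-(d+1)}}{|U|}\sum_{e\in E}|K_e|.\tag{3}$$

Comparing (2) with (3) and summing over the rounds, the expected number of binary problems is at most $2^{d+1}|E|(1+\ln|X|)$. Lemma 5.3 and Theorem 3.2 complete the proof. $\square$

*Remark.* The algorithm does not recover $G(f)$ itself, which may have edges that the grid cannot detect. The pairs it examines, taken in both orientations, form a certificate. Since the proof works for every $E$, this certificate has expected size within $O(\log N)$ of the smallest one, for every target.

**Corollary 5.5.** Fix $d\ge3$, and let $1200k\le m\le k^2$ and $N\ge k^2$. Labeling all of $X$ correctly, for targets with at most $m$ edges, has query complexity $\tilde\Theta(m)$, whether or not the graph is given. For $d\le2$, $\tilde O(k)$ comparisons suffice for all targets.

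*Proof.* The lower bound is Theorem 4.1. For the upper bound, stop Algorithm 1 after eight times the bound of Theorem 5.1 and apply Markov's inequality. For $d\le2$, a small generic perturbation of $f$ that respects the tie-breaking does not change which label beats which on $X$. The perturbed classifier has a planar neighborhood graph, and so at most $3k$ edges. $\square$

The same task needs $\Omega(m)$ argmax queries, by the first remark in Section 4. Simulating each of them by a full tournament costs $\Omega(km)$ comparisons. The saving of a factor of about $k$, which Yona et al. proved on the line, thus also holds on grids of every fixed dimension $d\ge3$.

## 6 Constant Accuracy

In Theorem 4.1, each point of $P$ involves one close contest between two labels. When $\epsilon$ is constant we can afford only $O(k)$ such points, so each must involve many contests. Point–line incidences provide them.

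**Theorem 6.1.** Let $d=4$, $k\ge800$, $0<\epsilon\le1/8000$ and $N=k^2$. There is a distribution with support $X$ under which learning linear classifiers to error $\epsilon$ takes
$$\Omega\big(\min\{k^2,\ k^{4/3}\epsilon^{-2/3}\}\big)$$
comparisons.

Here the learner is not given the graph. Each binary problem still takes only $O(\log^4k)$ queries. For constant $\epsilon$, $O(k)$ random examples with argmax labels would suffice (Daniely and Shalev-Shwartz, 2014).

*Proof.* Set
$$\lambda=\min\Big\{\Big\lfloor\frac1{20\epsilon}\Big\rfloor,\Big\lfloor\frac k2\Big\rfloor\Big\},\qquad t=\Big\lfloor\Big(\frac k{2\lambda}\Big)^{1/3}\Big\rfloor,\qquad s=\lambda t,\qquad r=st^2.$$
Then $\lambda\ge400$, $t\ge1$ and $r+s\le k$.

The labels are lines in the $(u,v)$-plane. The set $A$ consists of the $r$ lines
$$u=\gamma v+\eta,\qquad \gamma\in[t],\ \eta\in[st],$$
and we write $\gamma_a,\eta_a$ for the parameters of $a\in A$. The remaining labels are the horizontal lines $v=1,\dots,k-r$. Let $\phi(u,v)=(u,v,u^2,uv)$, and define
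$$p(a,b)=\phi(\gamma_ab+\eta_a,\ b),\qquad a\in A,\ b\in[s].$$
These points have $u\le2st\le k$ and $v\le s$. Hence $P\subseteq X$ and $|P|\le2s^2t$.

No label is a vertical line, so each label $\ell$ can be written as $v=\alpha u+\beta$ with rational $\alpha,\beta$. Put
$$
\begin{aligned}
F_\ell(x)={}&2\alpha x_4+2\beta x_2-\alpha^2x_3-2\alpha\beta x_1-\beta^2\\
&+\delta\,(x_2-\alpha x_1-\beta)+\delta^2(x_4-\alpha x_3-\beta x_1).
\end{aligned}
$$
Writing $w=v-\alpha u-\beta$, we have
$$F_\ell(\phi(u,v))=v^2-w^2+\delta w+\delta^2uw.\tag{4}$$
A horizontal line $\ell$ gets the score $f_\ell=F_\ell$. For $a\in A$, let $u_a=\gamma_a\sigma(a)+\eta_a$ and
$$f_a=F_a+\delta^{2+\gamma_a}g_a,\qquad g_a(x)=1-8(x_3-2u_ax_1+u_a^2).$$
We check that this is an $(r,s)$-search family.

For (S2), take $\phi(u,b)\in P$. By (4), a line that misses $(u,b)$ eventually has score below $b^2$. The horizontal line through $(u,b)$ has score exactly $b^2$. A line $a\in A$ through $(u,b)$ has score
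$$b^2+\delta^{2+\gamma_a}\big(1-8(u-u_a)^2\big).$$
This is above $b^2$ if $\sigma(a)=b$, and below $b^2$ otherwise.

For (S1), compare two distinct lines at any $x\in\mathbb R^4$. Let $\Delta\alpha$ and $\Delta\beta$ be the differences of their parameters. In the difference of their scores, the coefficients of $\delta$ and $\delta^2$ are
$$-(\Delta\alpha\,x_1+\Delta\beta)\qquad\text{and}\qquad-(\Delta\alpha\,x_3+\Delta\beta\,x_1).$$
The limit answer is independent of $\sigma$ unless these two coefficients and the constant coefficient all vanish, so suppose that they do. Then the lines are not parallel, $x_1=u^*$ and $x_3=(u^*)^2$, where $u^*=-\Delta\beta/\Delta\alpha$ is rational.

At least one of the two lines is in $A$, and if both are, their values of $\gamma$ differ. Let $a$ be the one in $A$ with the smaller $\gamma$. The next coefficient is
$$\pm g_a(x)=\pm\big(1-8(u^*-u_a)^2\big),$$
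which is nonzero because $\sqrt8$ is irrational. Its sign records whether $|u^*-u_a|<1/\sqrt8$. The possible values of $u_a$ are distinct integers, so this inequality holds for at most one value of $\sigma(a)$. This proves (S1).

For (S3), the point marked by $a$ lies on at most $t-1$ other lines of $A$, and each of them marks it with probability $1/s$. The expected number of lines that share their marked point is thus at most $r/\lambda$. By Markov's inequality, this number exceeds $r/4$ with probability at most $4/\lambda<1/6$.

Let $\mathcal D$ be the equal mixture of the uniform distributions on $P$ and on $X$. Any $r/4$ points of $P$ have mass at least
$$\frac r{8|P|}\ge\frac1{16\lambda}>\epsilon.$$
By Lemma 4.3, learning takes more than $rs/200$ comparisons. Finally,
$$rs=\lambda^2t^4=\Omega(\lambda^{2/3}k^{4/3}),$$
and $\lambda=\Theta(\min\{1/\epsilon,k\})$. $\square$

## 7 Conclusions

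We have shown that solving one binary problem per edge of the neighborhood graph is optimal in the worst case, up to logarithmic factors, even when the edges far outnumber the parameters. On grids, the same cost can be achieved without knowing the graph. Dimension three is where that cost first becomes quadratic in the number of labels.

Two questions remain. First, Algorithm 1 relies on the lattice structure of the domain, through Lemma 5.4. We do not know whether nearly $k+m$ binary problems suffice on an arbitrary pool when the graph is unknown. Second, we have no matching upper bound for Theorem 6.1 at constant accuracy. The exponent $4/3$ is the largest that point–line incidences in the plane allow, but other configurations might give more.

## Appendix A: Proof of Lemma 4.3

Draw $\sigma$ uniformly. We first give the learner the limit answers, and judge its output $h$ against the eventual winners on $P$. By (S1), each comparison can be simulated by one *test* of the form "is $\sigma(a)=b$?".

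When the learner stops, let
$$T=\{(a,b):h(p(a,b))=a\}.$$
Distinct pairs in $T$ give distinct points. If $|T|\le2r$, we also test every pair in $T$. In either case the total number of tests is at most $rs/200+2r\le rs/100$.

Call $a$ *found* if some test of $a$ is positive, and *found early* if this happens within the first $s/20$ tests of $a$. Fix the learner's randomness and the values of $\sigma$ outside $a$. Until a test of $a$ is positive, the tests of $a$ follow a fixed sequence. So $a$ is found early with probability at most $1/20$. By Markov's inequality, with probability at least $5/6$ fewer than $3r/10$ labels are found early. At most $r/5$ labels receive more than $s/20$ tests. Hence, with probability at least $5/6$, fewer than $r/2$ labels are found.

Together with (S3), this shows that with probability at least $2/3$, fewer than $r/2$ labels are found and at least $3r/4$ points are marked. On this event there are two cases.

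- Suppose $|T|>2r$. Then $h$ gives labels in $A$ to more than $2r$ points of $P$. By (S2), at most $r$ points of $P$ have their winner in $A$. So $h$ makes more than $r$ errors.
- Suppose $|T|\le2r$. If $h$ is correct at a marked point with winner $a$, then that point is $p(a,\sigma(a))$ by (S2). Thus $(a,\sigma(a))\in T$, and $a$ is found. Distinct marked points have distinct winners, so $h$ makes at least $3r/4-r/2=r/4$ errors.

By averaging, there is a fixed $\sigma$ for which the learner, given limit answers, makes at least $r/4$ errors with probability at least $2/3$.

It remains to pass to a real value of $\delta$. For each fixed choice of the learner's randomness, the run with limit answers makes finitely many comparisons. It therefore eventually coincides with the run on $f^{\sigma,\delta}$. The winners on the finite set $P$ are also eventually constant. By Fatou's lemma, the probability of at least $r/4$ errors on $f^{\sigma,\delta}$ has lower limit at least $2/3$ as $\delta\to0$. It thus eventually exceeds $1/2$. $\square$

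## Appendix B: The Neighborhood Graph in Theorem 4.1

Fix $\sigma$. We show that the classifier (1) eventually has graph $G$. As there are finitely many $\sigma$, one threshold on $\delta$ then works for all of them.

**Edges.** Suppose that at $\delta=0$ two scores with different gradients are equal at some point, and strictly exceed all other scores there. Choose a short segment through this point on which their difference changes sign and both remain above the rest. These properties persist for small $\delta$, so the two labels are eventually neighbors. Every edge of $G$ has such a point:

| Pair | Point |
|---|---|
| $\{a,\bar b\}$ | $p(a,b)$ |
| $\{a,a+1\}$ | $(a+\tfrac12,\ 0,\ 0)$ |
| $\{\bar b,\overline{b+1}\}$ | $(0,\ b+\tfrac12,\ 0)$ |
| $\{a,0\}$ | $(a,\ 0,\ -a^2-s^2)$ |
| $\{\bar b,0\}$ | $(-L,\ b,\ -\tfrac12(b^2+3b+s^2))$, for large $L$ |

**Non-edges among the labels $\bar b$.** Let $b<b'<b''$, and write $b'=\theta b+(1-\theta)b''$. For every $x$ and $\delta$,
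$$f_{\bar{b'}}(x)-\theta f_{\bar b}(x)-(1-\theta)f_{\bar{b''}}(x)=(b'-b)(b''-b')>0.$$
So $\bar b$ and $\bar{b''}$ never both attain the maximum.

**Non-edges within $A$.** Let $a''\ge a+2$. The same identity shows that $a$ and $a''$ never both attain the maximum when $\delta=0$. Suppose they both attain it at points $x^{(n)}$, for parameters $\delta_n\to0$. If the points had a bounded subsequence, a limit point would contradict the previous sentence. So, passing to a subsequence, $\|x^{(n)}\|\to\infty$ and $x^{(n)}/\|x^{(n)}\|$ converges to a unit vector $y$.

Divide the scores by $\|x^{(n)}\|$ and take limits. The tie between $a$ and $a''$ gives $2ay_1=2a''y_1$, so $y_1=0$. Comparing $a$ with the labels $\bar1$, $\bar2$ and $0$ then gives
$$y_3+2y_2\le0,\qquad y_3+4y_2\le0,\qquad -y_3-3y_2\le0.$$
The three left-hand sides, weighted by $1,1,2$, sum to zero, so each of them is zero. Hence $y_2=y_3=0$, which contradicts $\|y\|=1$. $\square$
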